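# Depth Efficiency of Convolutional Rectifier Networks Is Typical

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep convolutional network is depth efficient if a shallow network needs super-polynomial size to compute the same function. For networks with ReLU activation and max pooling, Cohen and Shashua showed that depth efficient weights exist, and that the remaining weights have positive measure. They conjectured that random weights are depth efficient with probability tending to one as the layers widen.

We prove this conjecture for independent weights from any symmetric log-concave distribution, including the uniform and Gaussian ones. At polynomial width, a random network attains the largest lower bound that matricization can give, up to a polynomial factor. We also show that the width need not grow with the input. At a sufficiently large constant width $r$, depth efficiency fails on large inputs with probability exponentially small in $r$. For Gaussian weights, a generic representation layer and $N$ input patches, the shallow size is then $\exp(N^{1-\varepsilon_r})$ with $\varepsilon_r$ at most exponentially small in $r$. At constant width this loss in the exponent is unavoidable.

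## 1 Introduction

Most results on the power of depth exhibit one function that a deep network computes cheaply and a shallow network does not. Such a result leaves open whether the function is representative of the architecture or is an exception.

For convolutional arithmetic circuits, which have linear activation and product pooling, the answer is known: almost every weight setting is depth efficient [2]. Cohen and Shashua [1] studied *convolutional rectifier networks* with ReLU activation and max pooling. Consider such a network with $N$ input patches, $M$ templates, $\log_2N$ hidden layers and $r$ channels per layer. They constructed weights for which a shallow network needs
$$Z\ \ge\ \min\{r,M\}^{N/2}\cdot\frac{2}{MN}$$
channels [1, claim 9]. They also found an open set of weights for which one channel suffices [1, claim 10]. Which behavior is typical was left open. In [1, sec. 5.5.2] they argue, from a heuristic and from simulations with uniform weights, that the probability of depth efficiency tends to one as $r$ grows.

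In this paper we prove that conjecture, and show that very little width is needed. Below, $C$ and $c$ are positive absolute constants. The parameter $\kappa$ measures the conditioning of the representation layer and equals $1$ for the identity.

- **Polynomial width (claim 3).** For any symmetric log-concave weight distribution, $Z\ge M^{N/2-1}/(\kappa N)^C$ with probability at least $1-(\kappa N)^C\log M/r$. No matricization has rank above $M^{N/2}$.
- **Constant width (claim 4).** For the same distributions, every $r\ge200$ and all large $N$, we have $Z\ge M^{N^c}$ with probability at least $1-4(3/4)^r-1/N$.
- **Gaussian weights (claim 5).** For a generic representation layer and $r$ above a constant depending on it, the exponent $N^c$ improves to $N^{1-Ce^{-r/64}}/(\log N)^C$. Width $O(\log\log N)$ therefore gives $Z\ge M^{N/\mathrm{polylog}\,N}$.
- **Limits (claim 6).** At width $r$ the exponent is typically $O(N^{1-2^{-r^2}})$. The last bound thus requires width $\Omega(\sqrt{\log\log N})$.

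The program outlined in [1] tracks the growth of rank from layer to layer, and lacks a rule for how rank behaves under max pooling. We avoid the need for such a rule. A *single* pooling operation creates exponential rank if the values of its two arguments interleave exponentially many times. The lower layers only have to keep inputs apart, and the upper layers only have to pass a derivative to the output.

We review earlier work in sec. 2 and define the networks in sec. 3. The claims and their proofs are in sec. 4, and sec. 5 discusses what remains open.

## 2 Related Work

Depth separations for ReLU networks begin with explicit functions, such as those of Telgarsky [5] and Eldan and Shamir [6]. Recent examples include the depth hierarchy of Safran [7] and the bounds of Krishnan and Mossel [8] for Boolean inputs. Grillo and Montúfar [9] find open sets of parameters that shallower generic networks cannot represent. These works concern fully connected networks and do not estimate the probability of a separation.

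The closest work is [1], whose model and whose rank bound for shallow networks we use. Khrulkov, Hrinchuk and Oseledets [4] proved the analogous existence and incompleteness results for recurrent networks, and examined incidence numerically. To our knowledge, the incidence conjecture of [1] has remained open.

We matricize along the split between a subtree and its complement. For arithmetic circuits such splits have rank at most the width (see [3]), so our mechanism has no counterpart there.

Several of our tools are classical. Triangular submatrices are a standard source of rank bounds in communication complexity. Lemma 1 uses a variant of the generic rank argument in [1, claim 13]. Lemma 3 is a discrete form of Kaufman's energy proof of Marstrand's projection theorem [13]. Lemma 2 is a branching process estimate, and lemma 6 uses the increasing convex order [15]. Lengths and distances in random fully connected ReLU networks are studied in [10, 11]. The dead layers behind claim 6 appear in [12].

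## 3 From Networks to Trees

We use the deep network of [1] with unshared weights, written as a recursion on a tree. Let $N=2^L$ and $M\ge2$. Each patch is one of $M$ templates, so an input is a point of the grid $[M]^N$. The representation layer maps template $d$ to $F_d\in\mathbb R^M$, the $d$-th row of a fixed matrix $F$. We assume that the rows are distinct and non-zero, as they are when $F$ is invertible.

Place the patches at the leaves of a complete binary tree. An *input of a node* $v$ assigns templates to the leaves under $v$, and $\Phi_v$ maps it to a *feature* vector. At a leaf, $\Phi_v(d)=F_d$. A node $v$ of height $l\ge1$ with children $u,u'$ has $r_{l-1}$ channels, given by
$$\Phi_v(x,y)_\alpha=\max\big\{\langle w_{u,\alpha},\Phi_u(x)\rangle,\ \langle w_{u',\alpha},\Phi_{u'}(y)\rangle,\ 0\big\}.\tag{1}$$
The vectors $w_{u,\alpha}$ are the *filters* of $u$. The *weights below* $v$ are those that determine $\Phi_v$. The score function is $h=\langle a,\Phi_{\rm root}\rangle$, and its table of values is the generalized Hierarchical Tucker decomposition of [1]. We write $r=\min_l r_l$.

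On the grid, a shallow rectifier network with $Z$ channels computes
$$\sum_{z=1}^Z a_z\max\{g_{z,1}(d_1),\dots,g_{z,N}(d_N),0\}.$$
We allow arbitrary functions $g_{z,i}:[M]\to\mathbb R$, which covers every choice of representation layer. A shallow arithmetic circuit has a product in place of the maximum. Let $Z(h)\ge1$ be the least number of channels with which a shallow network of either type agrees with $h$ on the grid. Lower bounds on $Z(h)$ need no assumption that the templates are covering.

All deep weights are drawn independently from one symmetric log-concave density. Scaling a layer by a positive constant only scales $h$. We may therefore give the entries of a filter in $\mathbb R^m$ variance $1/m$. For $p\in\mathbb R^m$ we use the normalized norm $\|p\|^2=\frac1m\sum_ip_i^2$, so that $\langle w,p\rangle$ has variance $\|p\|^2$.

Finally, let $\rho=\max_d\|F_d\|$, let $\delta$ be the least distance between two of the vectors $0,F_1,\dots,F_M$, and put $\kappa=\rho/\delta\ge1$. For invertible $F$, $\kappa$ is at most the condition number.

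## 4 Incidence Analysis

After the preliminaries in sec. 4.1, we reduce depth efficiency to an interleaving property in sec. 4.2. In sec. 4.3 we derive interleaving from the separation of features. Wide networks are treated in sec. 4.4 and narrow ones in sec. 4.5.

### 4.1 Preliminaries

The lemmas assume $r\ge200$. Exponents written $O(1)$ are absolute constants, and ties are broken by fixed rules.

Linear images of a log-concave distribution are log-concave. A log-concave variable with mean zero and variance one has density at most $1$, and its fourth moment is bounded by an absolute constant [14, sec. 5]. This applies to $\xi=\langle w,p\rangle/\|p\|$ for every $p\ne0$.

The density of $\xi$ is also at least $1/8$ on $[-1/8,1/8]$. Indeed, $\mathbb P(|\xi|\le2)\ge3/4$ and $\mathbb P(|\xi|\le1/8)\le1/4$. Mass $1/2$ therefore lies in $\{1/8<|t|\le2\}$, a set of length less than $4$, and the density is non-increasing in $|t|$.

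Fix features $p,p'$ of the two children in eq. (1). We say that $p$ *wins* a channel if its term is strictly larger than the other two. If $p\ne0$, it wins the channels independently, each with probability at least $1/4$. This is because its term is positive with probability $1/2$, while the sibling's term is non-positive with probability at least $1/2$. Also, since $\max\{b,b',0\}^2\le b_+^2+b_+'^2$, symmetry gives
$$\mathbb E\|\Phi_v\|^2\le\tfrac12\big(\|p\|^2+\|p'\|^2\big).\tag{2}$$

We often use the *reverse Markov inequality*: if $V\in[0,1]$ and $\mathbb EV\ge b$, then $\mathbb P(V\ge b/2)\ge b/2$.

### 4.2 Matricization

For a non-empty proper subset $I\subset[N]$, let $[h]_I$ be the matrix of values of $h$ with rows indexed by $[M]^I$ and columns indexed by the remaining coordinates. We recall the bound for shallow networks.

**Claim 1 (adapted from [1]).** *For every $I$, $\operatorname{rank}[h]_I\le Z(h)\cdot MN/2$.*

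*Proof.* By transposing, assume $|I|\le N/2$. A row of one rectifier channel is determined by $\max_{i\in I}g_{z,i}(d_i)$, which takes at most $M|I|$ values. A product channel has rank at most one. ∎

Rank is lower semicontinuous, so all our lower bounds also apply to arbitrarily accurate approximation on the grid.

The next claim illustrates our source of rank. It already replaces $\min\{r,M\}$ by $M$ in the existence result of [1].

**Claim 2.** *If $F$ is invertible, there is a deep network with two channels per layer for which $Z(h)\ge M^{N/2}\cdot 2/(MN)$.*

*Proof.* We construct, for nodes of height $l$, a filter whose value $c_l(x)$ maps the inputs bijectively onto $M^{2^l}$ consecutive positive integers. At a leaf such a filter exists by invertibility. Using this filter on one child and the zero filter on the other, the parent can compute the feature $(c_l(x),c_l(y))$. The filter $(M^{2^l},1)$ then gives $c_{l+1}$.

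At the root, let $h=\max\{c_{L-1}(x),c_{L-1}(y)\}$. The resulting matrix is $(\max\{t_i,t_j\})_{i,j}$ for $M^{N/2}$ positive numbers $t_1<t_2<\cdots$. The differences of consecutive rows, together with the last row, form a non-singular triangular matrix. Claim 1 completes the proof. ∎

We now isolate the property of this example that random networks share. Fix a channel $\alpha$ of a node $v$ with children $u,u'$, and write
$$\phi(x)=\langle w_{u,\alpha},\Phi_u(x)\rangle,\qquad\psi(y)=\langle w_{u',\alpha},\Phi_{u'}(y)\rangle.$$
A *staircase* of length $K$ at $v$ consists of inputs satisfying
$$0<\phi(x_1)<\psi(y_1)<\phi(x_2)<\cdots<\phi(x_K)<\psi(y_K).$$
Replace $w_{u',\alpha}$ by $t\,w_{u',\alpha}$, and let $\partial$ denote the right derivative at $t=1$. It exists because every feature is piecewise affine in $t$. For $i>j$, the feature $\Phi_v(x_i,y_j)$ is constant near $t=1$. At $(x_i,y_i)$, both $\Phi_v$ and $\partial\Phi_v$ are non-zero.

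Call a node $z$ *$K$-rich* if there exist

- a staircase of length at least $K$ at $z$ or at a descendant of $z$, and
- an assignment $\zeta$ to the remaining leaves under $z$,

such that $\Phi_z$ and $\partial\Phi_z$ are non-zero at every input $(x_i,y_i,\zeta)$. Richness depends only on the weights below $z$. A node that has a staircase of length $K$ is $K$-rich.

**Lemma 1.** *Almost surely, if the root is $K$-rich then $Z(h)\ge2K/(MN)$.*

*Proof.* We first show that, almost surely, $\operatorname{rank}[h]_I\ge\operatorname{rank}[\partial h]_I$ for every $I$ and for the derivative $\partial$ associated with every filter.

Fix the direction of one filter and all other weights. As a function of the filter's length $t$, the matrix $[h]_I$ is piecewise affine with finitely many pieces. In the interior of a piece it equals $A+tB$, and $[\partial h]_I=tB$. A non-zero minor of $B$ is the leading coefficient of the corresponding minor of $A+tB$. Hence $\operatorname{rank}(A+tB)\ge\operatorname{rank}B$ for all but finitely many $t$. Fubini's theorem in polar coordinates proves the assertion.

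Now suppose that the root is $K$-rich, and let $I$ be the set of leaves under the node $u$ of the staircase. Consider the submatrix of $[\partial h]_I$ with rows $x_i$ and columns $(y_j,\zeta)$. It vanishes for $i>j$. Its diagonal entries are $\langle a,\partial\Phi_{\rm root}\rangle$, which are almost surely non-zero because $a$ is independent of the weights below the root. Its rank is thus at least $K$, and claim 1 applies. ∎

A staircase need not be likely at any particular node, because the tree offers many nodes.

**Lemma 2.** *Suppose that a node of height $l$ has a staircase of length at least $K$ with probability at least $q$, and that*
$$L-l\ \ge\ 5\log_2(1/q)+\log_2L+2.$$
*Then $Z(h)\ge2K/(MN^2)$ with probability at least $1-4(3/4)^r-1/N$.*

*Proof.* Suppose that a child is $K'$-rich. Fix a witness, and extend $\zeta$ by assigning template $1$ to the sibling's leaves. At each input $(x_i,y_i,\zeta)$, the child wins some channel of the parent with probability at least $1-(3/4)^r$. In that channel the parent's feature is positive. Its derivative is the inner product of an independent filter with a non-zero vector, so it is almost surely non-zero.

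By Markov's inequality, at least half of the indices $i$ survive in this way, except with probability $\gamma=2(3/4)^r\le1/16$. These indices make the parent $K'/2$-rich.

Let $q_j$ be the probability that a node of height $l+j$ is $K2^{-j}$-rich. Sibling subtrees are independent, so
$$q_{j+1}\ge(1-\gamma)(2q_j-q_j^2).$$
This gives $q_{j+1}\ge\min\{3/4,\,1.17q_j\}$. Since $1.17^5>2$, we reach $q_j\ge3/4$ within $\lceil5\log_2(1/q)\rceil$ steps.

The recursion also gives $1-q_{j+1}\le\gamma+(1-q_j)^2$. By induction, after $i$ further steps the failure probability is at most $\max\{2\gamma,\frac122^{-2^i}\}$. The hypothesis leaves room for $2^i\ge L$. The root is therefore $K/N$-rich with the stated probability, and lemma 1 applies. ∎

### 4.3 Separation of Features

Let $X$ be a set of inputs of a node. Its *mean norm* is the average of $\|\Phi(x)\|$ over $X$. For $|X|\ge2$, its *energy* is
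$$\mathcal E(X)=\frac1{|X|}\sum_{x\in X}\frac1{\|\Phi(x)\|}+\frac1{|X|^2}\sum_{\substack{x,\tilde x\in X\\x\ne\tilde x}}\frac1{\|\Phi(x)-\Phi(\tilde x)\|}.$$
Singletons have energy zero. Energy is an average, so it can stay moderate even for exponentially many points in a fixed dimension.

**Lemma 3.** *Condition on the weights below two siblings. Let $X,Y$ be sets of their respective inputs, each with size at least $K$, mean norm at most $R$ and energy at most $\Lambda/R$. Assume $\Lambda\ge1$ and $K\ge64\Lambda$. Then the channels of the parent independently contain a staircase of length at least $2^{-53}K\Lambda^{-5}$, each with probability at least $2^{-46}\Lambda^{-4}$.*

*Proof.* Rescale the features so that $R=1$, and fix a channel. By Markov's inequality, at least half of the members of $X$ have norm in $[1/(4\Lambda),4]$. For each of them, $\phi(x)$ has density at least $1/32$ on $(0,\tau]$, where $\tau=1/(32\Lambda)$.

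Put $m=\lfloor\tau K/2\rfloor\ge\tau K/4$. Divide $(0,\tau]$ into $2m$ consecutive cells of length $\eta=\tau/(2m)\ge1/K$. Let $S_j$ be the fraction of $X$ that $\phi$ maps into cell $j$. Then $\mathbb ES_j\ge\eta/64$ for every $j$, and
$$\sum_j\mathbb ES_j^2\le\frac1{|X|}+\frac1{|X|^2}\sum_{x\ne\tilde x}\mathbb P\big(|\phi(x)-\phi(\tilde x)|\le\eta\big)\le\eta+2\eta\Lambda\le3\eta\Lambda.$$
Thus at most $m/4$ cells have $\mathbb ES_j^2>12\eta\Lambda/m$. For every other cell, the Cauchy–Schwarz inequality gives
$$\mathbb P(S_j>0)\ge\frac{(\eta/64)^2}{12\eta\Lambda/m}\ge2^{-22}\Lambda^{-2}.$$
The same holds for $Y$ and $\psi$, and $\psi$ is independent of $\phi$.

Let $U$ count the indices $i\in[m]$ for which $\phi(X)$ meets cell $2i-1$ and $\psi(Y)$ meets cell $2i$. These indices form a staircase of length $U$. At least $m/2$ indices involve no exceptional cell, so $\mathbb E[U/m]\ge2^{-45}\Lambda^{-4}$. The reverse Markov inequality and the bound $m\ge K/(128\Lambda)$ give the result. Different channels use independent filters. ∎

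Max pooling can erase the difference between two inputs. The next lemma shows that it rarely shrinks that difference by much, provided that one of the inputs wins enough channels.

**Lemma 4.** *Let $p\ne0$ and $q\ne p$ be feature vectors for one child, and let $p',q'$ be arbitrary feature vectors for its sibling. Let $\bar p$ and $\bar q$ be the outputs of eq. (1) on $(p,p')$ and $(q,q')$. Put $D=1/\|p\|+1/\|p-q\|$. Let $V$ be the event that $p$ wins at least one eighth of the channels against $p'$. Then $\mathbb P(V)\ge1-e^{-r/32}$, and*
$$\mathbb P\big(V,\ \|\bar p-\bar q\|\le t\big)\le(2^{19}tD)^{r/16}\quad\text{whenever }2^{19}tD\le1.$$
*Consequently, $\mathbb E\big[\mathbf 1_V/\|\bar p-\bar q\|\big]\le2^{20}D$.*

*Proof.* The first bound is Hoeffding's inequality.

Consider a channel won by $p$, with filters $w,w'$. Here $\bar p_\alpha-\bar q_\alpha$ equals either $\langle w,p-q\rangle$ or $\langle w,p\rangle-\max\{\langle w',q'\rangle,0\}$. By the upper bound on densities, the probability that $p$ wins the channel and $|\bar p_\alpha-\bar q_\alpha|\le4t$ is at most $8tD$.

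Let $s\ge r$ be the number of channels. If $\|\bar p-\bar q\|\le t$, at most $s/16$ channels differ by more than $4t$. On $V$, at least $s/16$ channels are therefore won and differ by at most $4t$. A union bound over sets of channels gives probability at most $2^s(8tD)^{s/16}=(2^{19}tD)^{s/16}$, which proves the second bound.

Since $r/16\ge2$, the expectation is at most $\int_0^\infty\min\{1,(2^{19}D/y)^2\}\,dy=2^{20}D$. ∎

### 4.4 Depth Efficiency of Wide Networks

We can now settle the conjecture of [1].

**Claim 3.** *There is an absolute constant $C$ such that, with probability at least $1-(\kappa N)^C(\log M)/r$,*
$$Z(h)\ \ge\ \frac{M^{N/2-1}}{(\kappa N)^C}.$$

*Proof.* We may assume $r\ge\max\{200,128N\log M\}$, since otherwise the claim is vacuous for large $C$. We show that the children of the root satisfy the hypotheses of lemma 3.

We begin with distances. Suppose that, at each node of height $l$, the features of distinct inputs are at distance at least $2^{-21l}\delta$ from one another and from zero. This holds for $l=0$.

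Two distinct inputs of a node of height $l+1$ differ at some child. Apply lemma 4 at that child with $t=2^{-21(l+1)}\delta$, so that $2^{19}tD\le1/2$. Their features are within distance $t$ with probability at most $e^{-r/32}+2^{-r/16}\le2e^{-r/32}$. Taking $q=q'=0$ gives the same bound for the distance to zero.

There are at most $NM^N$ such events below the root. Thus, except with probability $2NM^Ne^{-r/32}\le e^{-r/64}$, all these distances at the children of the root are at least $N^{-21}\delta$.

We turn to norms. Fix an input, and let $b$ be the larger of the two children's norms at a node $v$. Then $\|\Phi_v\|^2$ is an average of at least $r$ independent variables, each with mean at most $b^2$ and second moment $O(b^4)$. Chebyshev's inequality gives $\mathbb P(\|\Phi_v\|>2b)=O(1/r)$. A given input of a child of the root therefore has norm at most $N\rho$, except with probability $O(N/r)$. By Markov's inequality, at least half of the inputs of each child have this property, again except with probability $O(N/r)$.

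Apply lemma 3 to these two halves, with $K=M^{N/2}/2$, $R=N\rho$ and $\Lambda=2\kappa N^{22}$. We may assume $K\ge64\Lambda$, since otherwise the asserted bound is below one for large $C$. Some channel of the root contains a staircase of length $2^{-53}K\Lambda^{-5}$, except with probability
$$\exp(-2^{-46}r\Lambda^{-4})\le2^{46}\Lambda^4/r.$$
Lemma 1 gives the bound on $Z(h)$, and adding the failure probabilities completes the proof. ∎

For fixed $N$, $M$ and $F$, the probability tends to one as $r$ grows, while the bound on $Z(h)$ stays fixed.

### 4.5 Depth Efficiency of Narrow Networks

At constant width, many inputs have identical features and entire subtrees are erased. We therefore keep track of a selected set of inputs at each node. A *family* at $v$ is a non-empty set of inputs of $v$ that is determined by the weights below $v$ and has finite energy almost surely.

Put $\epsilon=\sqrt2\,e^{-r/64}<1/12$. Given families $X_u,X_{u'}$ at two siblings, we *merge* them as follows.

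1. Retain $(x,y)\in X_u\times X_{u'}$ if each child whose family is not a singleton wins at least one eighth of the channels at $(x,y)$.
2. If at least a $1-\epsilon$ fraction of the pairs is retained, the merge *succeeds*, and $X_v$ is the set of retained pairs.
3. Otherwise, $X_v$ consists of a single pair whose feature has least norm.

**Lemma 5.** *Condition on the weights below $u$ and $u'$.*

1. *The merge succeeds with probability at least $1-\epsilon$, and $\mathbb E\log|X_v|\ge(1-3\epsilon)\log(|X_u||X_{u'}|)$.*
2. $\mathbb E\,\mathcal E(X_v)\le2^{23}\big(\mathcal E(X_u)+\mathcal E(X_{u'})/|X_u|\big)$.
3. *For every non-decreasing $f\ge0$, the average of $f(\|\Phi_v\|)$ over $X_v$ is at most $(1-\epsilon)^{-1}$ times its average over $X_u\times X_{u'}$.*

*Proof.* By lemma 4, a pair is discarded with probability at most $2e^{-r/32}=\epsilon^2$. Markov's inequality gives the probability of success. If the product has $\Pi\ge2$ members, success implies
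$$\log|X_v|\ge\log\Pi-\tfrac43\epsilon\ge(1-2\epsilon)\log\Pi.$$
This proves part 1, the case $\Pi=1$ being trivial.

For part 2, only successful merges contribute. Normalizing by $\Pi$ instead of $|X_v|$ costs a factor of at most $(1-\epsilon)^{-2}\le2$. Suppose that $|X_u|\ge2$. We apply lemma 4 to three kinds of terms in $\mathcal E(X_v)$.

- The inverse norms contribute at most $2^{22}\mathcal E(X_u)$ in expectation. Here we take $q=q'=0$.
- The pairs $(x,y),(\tilde x,\tilde y)$ with $x\ne\tilde x$ contribute at most $2^{21}\mathcal E(X_u)$.
- The pairs with $x=\tilde x$ and $y\ne\tilde y$ contribute at most $2^{21}\mathcal E(X_{u'})/|X_u|$. Here we apply the lemma at $u'$.

If $|X_u|=1$ and $|X_{u'}|\ge2$, the first two estimates with the children exchanged give the bound. If both families are singletons, there is nothing to prove.

Part 3 is immediate both when the merge succeeds and when it fails. ∎

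We record the effect of repeated merging. Suppose that all nodes of some height receive families by the same rule, with
$$\log|X|\le H,\qquad\mathbb E\log|X|\ge H/2,\qquad\mathbb E\,\mathcal E(X)\le\mathcal E_0.$$
After $k$ rounds of merging we have $\log|X|\le2^kH$. Lemma 5 and the reverse Markov inequality give
$$\mathbb E\,\mathcal E(X)\le2^{24k}\mathcal E_0,\qquad\mathbb P\big(\log|X|\ge\beta_k2^kH/4\big)\ge\beta_k/4,\tag{3}$$
where $\beta_k=(1-3\epsilon)^k\ge2^{-6\epsilon k}$.

The *full family* of a node is obtained by starting from $[M]$ at every leaf and merging upward. For it, eq. (3) holds with $H=\log M$ and $\mathcal E_0=2/\delta$.

**Claim 4.** *There is an absolute constant $c>0$ such that, for every $r\ge200$ and every $N\ge N_*(F)$,*
$$\mathbb P\big(Z(h)\ge M^{N^c}\big)\ \ge\ 1-4(3/4)^r-1/N.$$

*Proof.* Consider the full family at height $l\ge1$, and put $n=2^l$. By eq. (3), its expected energy is at most $2n^{24}/\delta$. Since $6\epsilon\le1/2$, it has at least $K=M^{\sqrt n/4}$ members with probability at least $n^{-1/2}/4$. By eq. (2) and lemma 5, the expected average of $\|\Phi\|^2$ over the family is at most $(1-\epsilon)^{-l}\rho^2\le n\rho^2$.

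Markov's inequality now shows that, with probability at least $n^{-1/2}/8$, the family has size at least $K$, mean norm at most $n^{O(1)}\rho$ and energy at most $n^{O(1)}/\delta$. Apply lemma 3 to two siblings with this property. Provided that $K\ge(\kappa n)^{O(1)}$, a node of height $l+1$ has a staircase of length $K/(\kappa n)^{O(1)}$ with probability at least $(\kappa n)^{-O(1)}$.

Choose $n$ with $N^{c'}\le n<2N^{c'}$, where $c'>0$ is a small absolute constant. For large $N$, both the proviso and the hypothesis of lemma 2 hold. That lemma gives $Z(h)\ge M^{\sqrt n/4-1}/N^{O(1)}$, which is at least $M^{N^{c'/3}}$ for large $N$. ∎

#### 4.5.1 Gaussian Weights

Claim 4 loses a power of $N$ because our energy bound grows by a constant factor in each layer. To avoid this loss we use a difference that depth does not shrink, namely a difference in *scale*. If two templates have different norms, the two constant inputs made from them keep roughly that ratio of norms at every height.

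Assume in this subsection that the weights are Gaussian. Given children's features of norms $b,b'$ at height $l$, the norm of the parent's feature is distributed as
$$\Gamma_l(b,b')=\big\|\max\{bG,b'G',0\}\big\|,$$
where $G,G'\in\mathbb R^{r_l}$ are independent standard Gaussian vectors and the maximum is coordinatewise. For $b,b'\ge0$, the function $\Gamma_l$ is convex, non-decreasing and positively homogeneous.

Define $Y_0=\rho$ and $Y_{l+1}=\Gamma_l(Y_l,Y_l')$, where $Y_l'$ is an independent copy of $Y_l$. Put $m_l=(\mathbb EY_l^2)^{1/2}$. At height $l$, the constant input $(d,\dots,d)$ has norm distributed as $(\|F_d\|/\rho)Y_l$.

Call a family $X$ at height $l$ *dominated* if
$$\mathbb E\,\frac1{|X|}\sum_{x\in X}f(\|\Phi(x)\|)\le\mathbb Ef\big((1-\epsilon)^{-l}Y_l\big)$$
for every convex, non-decreasing, Lipschitz function $f$ on $[0,\infty)$.

**Lemma 6.** *The sequence $m_l$ is non-increasing, and for all $l$ and all $t>0$,*
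$$\mathbb P\big(|Y_l-m_l|>t\,m_l\big)\le\frac{96}{rt^2}.$$
*Moreover, the merge of two dominated families is dominated.*

*Proof.* Put $S_l=Y_l^2$. Given the children's squared norms $s,s'$, the mean of $S_{l+1}$ is
$$\mu(s,s')=\mathbb E\max\{s\,g_+^2,\ s'g_+'^2\},$$
where $g,g'$ are independent standard Gaussians. The function $\mu$ is $\frac12$-Lipschitz in each argument.

The maximum equals the sum of its two arguments minus their minimum. The minimum is at most half their sum, and it vanishes unless $g,g'>0$. Hence
$$\tfrac38(s+s')\le\mu(s,s')\le\tfrac12(s+s'),$$
and so $\frac34m_l^2\le m_{l+1}^2\le m_l^2$.

The conditional variance of $S_{l+1}$ is at most $\frac3{2r}(s^2+s'^2)$. The Efron–Stein inequality gives $\operatorname{Var}\mu(S_l,S_l')\le\frac12\operatorname{Var}S_l$. Therefore $v_l=\operatorname{Var}(S_l)/m_l^4$ satisfies $v_0=0$ and
$$v_{l+1}\le\frac{16}9\Big(\frac{v_l}2+\frac3r(1+v_l)\Big).$$
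By induction, $v_l\le96/r$. Since $|Y_l-m_l|\le|S_l-m_l^2|/m_l$, Chebyshev's inequality gives the concentration bound.

For domination, subtract a constant so that $f(0)=0$. Convexity gives $f(y)/(1-\epsilon)\le f(y/(1-\epsilon))$. By lemma 5, the expected average of $f(\|\Phi_v\|)$ over the merged family is thus at most $\mathbb E\tilde f(B,B')$. Here $B,B'$ are the independent norms of uniformly random members of the two families, and
$$\tilde f(b,b')=\mathbb Ef\big(\Gamma_l(b,b')/(1-\epsilon)\big).$$
This function is convex, non-decreasing and Lipschitz in each argument. We may therefore replace $B$, and then $B'$, by independent copies of $(1-\epsilon)^{-l}Y_l$. By homogeneity, the resulting upper bound is $\mathbb Ef((1-\epsilon)^{-l-1}Y_{l+1})$. ∎

In particular, full families are dominated, since the norms at the leaves are at most $\rho$.

**Claim 5.** *Suppose that the weights are Gaussian and that the rows of $F$ do not all have the same norm. There is an absolute constant $C$ such that, for all $r\ge r_*(F)$ and $N\ge N_*(F)$, with probability at least $1-4(3/4)^r-1/N$,*
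$$\log_MZ(h)\ \ge\ \frac{N^{1-Ce^{-r/64}}}{(\log N)^C}.$$

*Proof.* We merge a small family of very low energy with a full family. By part 2 of lemma 5, the small family only needs polynomial size to cancel the energy of the full one, while the full one supplies the number of inputs.

Put $\lambda=\min_d\|F_d\|/\rho\in(0,1)$, and let
$$\beta=(1-3\epsilon)^L,\qquad T=L/\beta\le N^{6\epsilon}L,\qquad k=\lceil\log_2(100T)\rceil.$$
Take $N$ large enough that $\kappa\le N$ and $4/(\lambda(1-\lambda))\le L$. Fix a height $j$ with $k\le j\le L-2$, and put $l=j-k$. The exponents $O(1)$ below do not depend on $j$.

*The small family.* At height $l$, let $x^+$ and $x^-$ be the constant inputs made from a longest and a shortest row of $F$. Set $t=(1-\lambda)/4$, and require $r\ge384/t^2$. By lemma 6, with probability at least $1/2$ the norms of $\Phi(x^+)$ and $\Phi(x^-)$ are within relative error $t$ of $m_l$ and $\lambda m_l$, respectively. On this event take the family $\{x^+,x^-\}$. Otherwise take $\{x^+\}$.

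In the first case, $\Phi(x^+)$ is the longer feature, and both norms and their difference are at least $\lambda(1-\lambda)m_l/2$. Thus in either case the energy is at most $L/m_l$, and no member has norm above $\|\Phi(x^+)\|$. The family is therefore dominated.

Merge these families for $k$ rounds, and apply eq. (3) with $H=\log2$. We obtain a dominated family $X$ at height $j$ with
$$\mathbb E\,\mathcal E(X)\le T^{O(1)}/m_l,\qquad\mathbb P\big(|X|\ge N^{25}\big)\ge\beta/4.$$
The size bound uses $\beta2^k/4\ge25L$.

*Adding the full family.* Let $X'$ be the full family of the sibling node, and put $K=M^{\beta2^j/4}$. By eq. (3) and $m_l\le\rho$,
$$\mathbb E\,\mathcal E(X')\le N^{24}/\delta\le N^{25}/m_l,\qquad\mathbb P\big(|X'|\ge K\big)\ge\beta/4.$$
Let $A$ be the event that $|X|\ge N^{25}$ and $|X'|\ge K$. Let $X''$ be the merge of $X$ and $X'$, with $X$ in the role of $X_u$. With probability at least $\beta^2/32$, the event $A$ holds and the merge succeeds, and then $|X''|\ge K$. Lemma 5 gives
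$$\mathbb E\big[\mathbf 1_A\,\mathcal E(X'')\big]\le2^{23}\Big(\mathbb E\,\mathcal E(X)+N^{-25}\,\mathbb E\,\mathcal E(X')\Big)\le T^{O(1)}/m_l.$$
Since $X''$ is dominated, its expected mean norm is at most $(1-\epsilon)^{-L}m_{j+1}\le m_l/\beta$.

Apply Markov's inequality to these two expectations, each with failure probability $\beta^2/128$. With probability at least $\beta^2/64$, the family $X''$ has size at least $K$, mean norm at most $T^{O(1)}m_l$ and energy at most $T^{O(1)}/m_l$.

*Passing to the output.* Apply lemma 3 to two siblings of height $j+1$ with this property. The scale $m_l$ cancels, so $\Lambda=T^{O(1)}$. Hence there is an absolute constant $C_1$ with the following property. If $K\ge T^{C_1}$, a node of height $j+2$ has a staircase of length at least $K/T^{C_1}$ with probability at least $T^{-C_1}$.

Choose
$$j=L-2-\big\lceil(5C_1+1)\log_2T+2\big\rceil.$$
Then the height condition of lemma 2 holds, and $\beta2^j\ge N/T^{O(1)}$. Recall that $T\le N^{6\epsilon}L$. For $r_*$ and $N_*$ large enough, we therefore have $j\ge k$ and $\beta2^j\ge\sqrt N$. In particular $K\ge M^{\sqrt N/4}\ge T^{C_1}$.

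By lemma 2, with the stated probability,
$$Z(h)\ge\frac{2K}{T^{C_1}MN^2}\ge\sqrt K\ge M^{N/T^{O(1)}}.$$
Substituting $T\le N^{6\epsilon}\log_2N$ and $\epsilon=\sqrt2\,e^{-r/64}$ completes the proof. ∎

If also $r\ge64\log\log N$, the factor $N^{Ce^{-r/64}}$ is bounded. Thus ***doubly logarithmic width already forces shallow size $M^{N/\mathrm{polylog}\,N}$, with probability tending to one.***

#### 4.5.2 On the Necessity of Width

Neither the failure probability nor the loss in the exponent can be removed at constant width.

**Claim 6.** *Let $L\ge2$, and suppose that all hidden layers have the same width $r\ge1$. Then $h\equiv0$ with probability at least $4^{-r^2}$. Moreover, for every $\theta\in(0,1)$, with probability at least $1-\theta$,*
$$Z(h)\le1+M^{(2/\theta)N^{1-2^{-r^2}}}.$$

*Proof.* Call a node of height between $1$ and $L-1$ *cut* if all $r^2$ entries of its filters are negative. Nodes are cut independently, each with probability $2^{-r^2}$. Features of positive height are non-negative, so a cut node has no effect on its parent. If both children of the root are cut, then $h\equiv0$.

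Let $I$ be the set of leaves with no cut ancestor. The function $h$ depends only on these leaves, and
$$\mathbb E|I|=N(1-2^{-r^2})^{L-1}\le2N^{1-2^{-r^2}}.$$
As in [1, claim 4], the indicator of an assignment $e\in[M]^I$ equals $1-\max_{i\in I}\mathbf 1[d_i\ne e_i]$. Hence $1+M^{|I|}$ shallow rectifier channels suffice. Markov's inequality completes the proof. ∎

In the setting of claim 5, with a fixed common width $r$, it follows that
$$1-Ce^{-r/64}-o(1)\ \le\ \frac{\log\log Z(h)}{\log N}\ \le\ 1-2^{-r^2}+o(1)$$
with probability at least $1-4(3/4)^r-o(1)$ as $N\to\infty$. Claim 6 also shows that reaching $M^{N/\mathrm{polylog}\,N}$ with constant probability requires $r=\Omega(\sqrt{\log\log N})$.

## 5 Discussion

Cohen and Shashua showed that depth efficiency is complete for arithmetic circuits and incomplete for rectifier networks. Our results measure the size of this gap. On large inputs, the exceptional rectifier networks have probability exponentially small in the width. At polynomial width, a random rectifier network matches the bound $M^{N/2}$ known for arithmetic circuits, up to a polynomial factor.

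The results have several limitations. The constants are large, and we have not optimized them. Claim 5 requires Gaussian weights and two templates of different norms. Without these assumptions, we prove only the exponent $N^c$ of claim 4 at constant width. Like the bounds in [1], ours concern exact realization and arbitrarily accurate approximation, and they do not rule out a small shallow network with a fixed error.

Finally, we have treated unshared weights, the setting in which the conjecture was posed. Claim 4 is false with sharing. At constant width, each layer after the first then has only negative weights with probability $2^{-r^2}$, so the network vanishes with probability tending to one as $N$ grows. Determining the width at which depth efficiency becomes typical under weight sharing remains open.

## References

[1] N. Cohen and A. Shashua. Convolutional rectifier networks as generalized tensor decompositions. *ICML*, 2016. arXiv:1603.00162.

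[2] N. Cohen, O. Sharir and A. Shashua. On the expressive power of deep learning: a tensor analysis. *COLT*, 2016.

[3] N. Cohen and A. Shashua. Inductive bias of deep convolutional networks through pooling geometry. *ICLR*, 2017.

[4] V. Khrulkov, O. Hrinchuk and I. Oseledets. Generalized tensor models for recurrent neural networks. *ICLR*, 2019.

[5] M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

[6] R. Eldan and O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.

[7] I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

[8] N. Krishnan and E. Mossel. Depth lower bounds for ReLU networks with binary inputs. arXiv:2606.18540, 2026.

[9] M. Grillo and G. Montúfar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.

[10] B. Hanin and D. Rolnick. How to start training: the effect of initialization and architecture. *NeurIPS*, 2018.

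[11] S. Matzberger and J. Prochno. The information cost of depth in random ReLU networks. arXiv:2612.30696, 2026.

[12] L. Lu, Y. Shin, Y. Su and G. E. Karniadakis. Dying ReLU and initialization: theory and numerical examples. *Communications in Computational Physics* 28, 2020.

[13] R. Kaufman. On Hausdorff dimension of projections. *Mathematika* 15, 1968.

[14] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30, 2007.

[15] M. Shaked and J. G. Shanthikumar. *Stochastic Orders*. Springer, 2007.
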